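# A Threshold Strategy for Global Event-Triggered Control of Linearized Spacecraft Rendezvous at a Near-Minimal Firing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper designs event-triggered impulsive control laws for the sampled Hill–Clohessy–Wiltshire (HCW) model, with mean motion $n$, sampling period $T$, impulses saturated at $\bar u$ and disturbances of norm at most $\sqrt\lambda$. A theorem of Del Carro, Portilla, Seuret and Vazquez gives regional stability when certain Linear Matrix Inequalities (LMIs) are feasible, without bounding the number of firings. We replace the LMIs by a necessary and sufficient condition, make the conclusions global, and add such a bound. Suppose that $nT$ is not a multiple of $\pi$ and that $T$ does not divide the orbital period. A bounded global attractor can then be obtained if and only if $\rho^*=T\sqrt\lambda/\bar u<1$. In that case an explicit threshold law fires, for every disturbance, at a long-run rate at most $\eta$ above that of any noncausal control keeping the state in a prescribed ball. Here $\eta>0$ is arbitrary, and the attractor grows as $\eta$ decreases. The least firing rate that a deterministic causal law can guarantee with a large ultimate bound $\Delta$ lies between $\rho^*$ and $\rho^*+O(1/\Delta)$. The order $1/\Delta$ is exact when $\sqrt\lambda<\frac34 n\bar u$.

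## Nomenclature

- $r,v$ = relative position and velocity
- $u,\bar u$ = velocity impulse and its bound on each axis
- $w,\lambda$ = disturbance acceleration and the bound on its squared norm
- $n,T$ = mean motion and sampling period

## 1 Introduction

Rendezvous, hovering and formation keeping require a chaser to approach a reference point and remain near it despite perturbations. Each firing of a chemical thruster delivers a limited impulse and uses up part of the life of a valve. This makes event-triggered control [3] attractive. For a circular target orbit, the usual design model is given by the HCW equations [2].

The closest work is that of Del Carro, Portilla, Seuret and Vazquez [1], who apply a saturated linear gain whenever a quadratic form of the state is negative. Their Theorem 1 gives LMIs under which a bounded set lies in the basin of attraction, and disturbed solutions starting there converge to a smaller set. The result is sufficient and regional. Fewer firings are encouraged by a trace objective and observed in simulation, but no bound on their number is proved. The balance between firings and fuel, and the minimum impulse bit, are left for future work.

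Several other results are related. For rendezvous, [4] and [5] give event-based and hybrid impulsive laws; [6] obtains global stability by continuous saturated linear feedback; and [7] proves global convergence to an error ball by hybrid feedback optimization. For more general saturated plants, [8] obtains global boundedness under certain classes of sustained disturbances, with feedback acting at every step, while [9] obtains event-based global stability for neutrally stable systems and double integrators. On sparse actuation, [10] relates minimal support to minimal fuel, and [11] gives a stochastic event-based design that is no worse than periodic control. To our knowledge, none of these works determines how many firings bounded disturbances make necessary.

In this work we prove three results.

- **Theorem 1** covers any plant with eigenvalues on the unit circle for which a bounded global attractor is achievable at all. An explicit law achieves one, together with global asymptotic stability in the absence of disturbances. On every time window, its actuation cost exceeds the best cost in hindsight within a prescribed ball by at most $\eta$ per step, plus a transient term. The cost may count firings, fuel, or a mixture.
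- **Theorem 2** gives the solvability condition $\rho^*<1$ and the limiting firing rate $\rho^*$ for the HCW model, apart from the exceptional sampling periods named in the abstract.
- **Theorem 3** shows, for the same periods, that an ultimate bound $\Delta$ costs at most $O(1/\Delta)$ in extra firing rate, and at least that order when $\sqrt\lambda<\frac34n\bar u$.

The design combines known ingredients: the parametric Lyapunov equation [12], gain scheduling by the state [13], a threshold rule of primer-vector type [14], and Neely's drift-plus-penalty comparison with policies that know the future [15]. Subtracting a bounded auxiliary trajectory is in the spirit of [8]. What is added is the actuation bound for saturated plants with Jordan blocks, and the exact statements for the HCW model.

Our laws lie outside the class used in [1], and the attractor of Theorem 1 can be much larger than the one obtained there. Proposition 2 shows separately that the attractor of [1] can itself be made global, though without a firing bound. The word "global" always refers to the linear model.

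Section 2 states the problem, Section 3 defines the law, and Section 4 proves the main result. Section 5 treats the HCW model, and Section 6 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and maximum norms, and $\preceq$ is the semidefinite order. The imaginary unit is $\mathrm i$, and $(K)_\ell$ is row $\ell$ of $K$.

## 2 Problem statement

### 2.1 Sampled HCW model with saturated impulses

In the frame with radial, along-track and normal axes $x,y,z$, the relative motion obeys

$$\ddot r_x-2n\dot r_y-3n^2r_x=w_x,\qquad \ddot r_y+2n\dot r_x=w_y,\qquad \ddot r_z+n^2r_z=w_z. \tag{1}$$

Write (1) as $\dot x=A_cx+B_cw$, with $x=(r,v)$ and $B_c=[0\;\,I]^\top$. As in [1], the velocity jumps by $\mathrm{sat}(u_k)$ at time $kT$, and $w$ is constant between samples. Thus

$$x^+=Ax+B\,\mathrm{sat}(u)+B_ww, \tag{2}$$

where $A=e^{A_cT}$, $B=AB_c$, $B_w=A\Xi B_c$ and $\Xi=\int_0^Te^{-A_ct}dt$. The saturation clips each component to $[-\bar u,\bar u]$. All inputs below lie in $\mathcal U=[-\bar u,\bar u]^{n_u}$, so we omit it.

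Until Section 5, (2) may be any system with $n_x$ states and $n_u$ inputs that satisfies the following assumption. We then put $B_c=A^{-1}B$.

**Assumption 1.** All eigenvalues of $A$ have modulus one. The disturbance is an arbitrary sequence in a compact set $\Omega$ containing $0$.

For the HCW model, $\Omega=\Omega_\lambda=\{w:\|w\|^2\le\lambda\}$ with $\lambda>0$.

### 2.2 Formulation of the control problem

A *firing* is an instant $k$ with $u_k\neq0$. An *actuation cost* is a function $c:\mathcal U\to[0,1]$ that vanishes exactly at $0$ and is concave on the intersection of $\mathcal U$ with each closed orthant. Examples are the firing count $\mathbf 1_{\nu\ne0}$, the normalized fuel $\|\nu\|_1/(n_u\bar u)$, and their convex combinations.

Let $\mathcal U_0=\{-\bar u,0,\bar u\}^{n_u}$, and let $\underline c>0$ be the minimum of $c$ on $\mathcal U_0\setminus\{0\}$. Let $\check c$ be the largest convex function below $c$ on $\mathcal U$. Convexity along rays gives

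$$0\le\check c(\nu)\le\|\nu\|_\infty/\bar u. \tag{3}$$

Given a disturbance, a radius $R$ and times $k_1<k_2$, define

$$J_R(k_1,k_2)=\inf\sum_{k=k_1}^{k_2-1}\check c(u^*_k). \tag{4}$$

The infimum runs over all solutions $(x^*,u^*)$ of (2), with that disturbance, such that $\|x_k^*\|\le R$ for $k_1\le k\le k_2$. These competitors know the future and choose their own initial state. Since $\check c\le c$, each of them pays at least $J_R$.

The objective is to bring all solutions into one bounded set while paying little more than $J_R$.

**Assumption 2.** The pair $(A,B)$ is controllable. There are $\delta\in(0,1)$ and $R_\circ>0$ such that every disturbance admits a solution $(x^\circ,u^\circ)$ with $\|x^\circ_k\|\le R_\circ$ and $u_k^\circ\in(1-\delta)\mathcal U$ for all $k\ge0$.

The input $u^\circ$ need not be causal, and the controller never computes it. Section 4.3 shows that Assumption 2 is necessary and follows from the LMIs of [1].

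## 3 State-dependent switching model

For $\tau\ge n_x$, put $\beta_\tau=\tau/(\tau+1)$ and

$$W_\tau=\sum_{j\ge0}\beta_\tau^jA^{-j}B_cB_c^\top(A^{-j})^\top,\qquad P_\tau=W_\tau^{-1},\qquad \|x\|_\tau^2=x^\top P_\tau x. \tag{5}$$

The series converges by Assumption 1 and is positive definite by controllability. The matrix $P_\tau$ is continuous and nonincreasing in $\tau$.

Given positive parameters $h,\theta,\tau_0$, define

$$\tau(x)=\min\{\tau\ge\tau_0:\|x\|_\tau^2\le h\tau\},\qquad p(x)=B_c^\top P_{\tau(x)}x, \tag{6}$$

$$\kappa(x)\in\operatorname*{arg\,min}_{\nu\in\mathcal U_0}\ \{\theta c(\nu)+p(x)^\top\nu\}, \tag{7}$$

with ties broken arbitrarily. The switching variable is $\sigma(x)=1$ if $\kappa(x)\ne0$, and $\sigma(x)=0$ otherwise. The control law is

$$u_k=\sigma(x_k)\kappa(x_k)-(1-\sigma(x_k))\,\iota_k\,p(x_k), \tag{8}$$

and it has two versions:

- The *memoryless law* has $\iota_k=0$ for all $k$.
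- The *law with trims* has $\iota_k=1$ during the first $N_0$ steps of each period of $L$ steps, and $\iota_k=0$ otherwise.

On the ellipsoid $\mathcal A=\{x:\|x\|^2_{\tau_0}\le h\tau_0\}$, the map $p$ is linear.

**Remark 1.** For the firing count, (7) applies $-\bar u\,\mathrm{sign}(p)$ when $\bar u\|p\|_1>\theta$. For the fuel cost and $x\in\mathcal A$, it applies $\mathrm{sat}((K)_\ell x)$ on axis $\ell$ when $|(K)_\ell x|>\bar u$, where $K=-(n_u\bar u^2/\theta)B_c^\top P_{\tau_0}$. The memoryless law uses only the values $0,\pm\bar u$, so it respects any minimum impulse bit up to $\bar u$.

The parameters are explicit. Let $\Gamma=\sum_{j=0}^{n_x-1}A^{-j}B_cB_c^\top(A^{-j})^\top\succ0$, and put

$$a=n_x\sqrt{3\|\Gamma^{-1}\|},\qquad \Lambda=(2n_x^2+1)a\sqrt{n_x},\qquad \bar\nu=\sqrt{n_u}\,\bar u .$$

For $R\ge R_\circ$ and $0<\eta\le\underline c$, choose

$$h=\frac{(\eta\delta\bar u)^2}{n_x},\qquad\theta=\frac h{24},\qquad\tau_0=\frac{2\,(7\bar\nu\Lambda R+32n_x\bar\nu^2)}{\eta\theta}. \tag{9}$$

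Since $\sqrt h\le\bar u\le\bar\nu$ and $a\le\Lambda$, these values satisfy

$$\tau_0\ge2n_x,\qquad \Lambda R/\tau_0\le\bar u,\qquad aR/\sqrt{\tau_0}\le\tfrac14\sqrt{h\tau_0}. \tag{10}$$

## 4 Event-triggered control design

### 4.1 Preliminary lemmas

The first lemma collects low-gain estimates of the kind developed in [12]. We prove them in the form needed here.

**Lemma 1.** Let $\tau'\ge\tau\ge n_x$. Then:

(a) $B_c^\top P_\tau B_c\preceq(n_x/\tau)I$, and $\|x\|_\tau\le a\|x\|/\sqrt\tau$ for all $x$.

(b) For all $e$ and $\nu$, with $\tilde p=B_c^\top P_\tau e$,

$$\beta_\tau^{-1}\|Ae+B\nu\|_\tau^2\le\|e\|_\tau^2+\|\tilde p\|^2+2\tilde p^\top\nu+\frac{2n_x}\tau\|\nu+\tilde p\|^2 .$$

(c) $P_{\tau'}\preceq P_\tau\preceq(\tau'/\tau)^{n_x^2}P_{\tau'}$.

*Proof.* Drop the subscript $\tau$. By (5),

$$Z:=W-B_cB_c^\top=\beta A^{-1}WA^{-\top}\succ0 .$$

Since $|\det A|=1$, we have $\det Z=\beta^{n_x}\det W$. Therefore

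$$\det(I-B_c^\top PB_c)=\beta^{n_x},\qquad\det(I+B_c^\top Z^{-1}B_c)=\beta^{-n_x}.$$

The first matrix has its eigenvalues in $(0,1]$, and the second in $[1,\infty)$. Hence

$$B_c^\top PB_c\preceq(1-\beta^{n_x})I\preceq\frac{n_x}{\tau}I,\qquad B_c^\top Z^{-1}B_c\preceq(\beta^{-n_x}-1)I\preceq\frac{2n_x}\tau I .$$

The first bound gives $B_cB_c^\top\preceq(n_x/\tau)W$. Together with $A^{-1}WA^{-\top}\preceq\beta^{-1}W$ and $\beta^{-n_x}\le3$, it yields $\Gamma\preceq(3n_x^2/\tau)W$. Inverting proves (a).

For (b), observe that $\beta^{-1}A^\top PA=Z^{-1}$ and $e+B_c\nu=ZPe+B_c(\nu+\tilde p)$. The left side of (b) therefore equals

$$\|e\|_\tau^2-\|\tilde p\|^2+2\tilde p^\top(\nu+\tilde p)+(\nu+\tilde p)^\top B_c^\top Z^{-1}B_c(\nu+\tilde p),$$

which gives the claim.

For (c), we use the following identity for a vector $g$ and a $d\times d$ matrix $F$ with eigenvalues $\mu_j$ in the open unit disc:

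$$\det\sum_{j\ge0}F^jgg^*(F^*)^j=\frac{|\det[g,Fg,\dots,F^{d-1}g]|^2}{\prod_{j,l}(1-\mu_j\bar\mu_l)} .$$

For diagonal $F$ it follows from the Cauchy and Vandermonde determinants. Similarity and continuity give the general case.

Let $g$ be a nonzero column of $B_c$. Let $W^g$ be its contribution to (5), restricted to the span of the vectors $A^{-j}g$, of dimension $d$. The identity shows that $\det W^g$ is a positive constant times $\beta^{d(d-1)/2}/\prod_{j,l}(1-\beta\omega_{jl})$, where $|\omega_{jl}|=1$. Since $\beta/(1-\beta)=\tau$,

$$\partial_\tau\log\det W^g\le\frac{d(d-1)/2+d^2\tau}{\tau(\tau+1)}\le\frac{n_x^2}\tau .$$

The left side is the trace of the positive semidefinite matrix $(W^g)^{-1/2}(\partial_\tau W^g)(W^g)^{-1/2}$. Thus $\partial_\tau W^g\preceq(n_x^2/\tau)W^g$. Summing over the columns, integrating and inverting proves (c). $\square$

The second lemma shows that $p$ is small and varies slowly on the whole state space.

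**Lemma 2.** For all $x,x'$, we have $\|p(x)\|\le\eta\delta\bar u$ and $\|p(x)-p(x')\|\le\Lambda\|x-x'\|/\tau_0$.

*Proof.* Lemma 1(a) gives $\|p(x)\|\le\sqrt{n_x/\tau(x)}\,\|x\|_{\tau(x)}\le\sqrt{n_xh}=\eta\delta\bar u$.

Suppose that $\tau=\tau(x)\le\tau'=\tau(x')$, and put $\ell=\|x-x'\|$ and $t=\tau\big(1+a\ell/(\sqrt h\,\tau)\big)^2$. Then

$$\|x'\|_t\le\|x'\|_\tau\le\sqrt{h\tau}+a\ell/\sqrt\tau=\sqrt{ht},$$

so $\tau'\le t$. By Lemma 1(c),

$$0\preceq P_\tau-P_{\tau'}\preceq n_x^2\log(\tau'/\tau)P_\tau\preceq\frac{2n_x^2a\ell}{\sqrt h\,\tau}P_\tau .$$

Write $p(x)-p(x')=B_c^\top(P_\tau-P_{\tau'})x+B_c^\top P_{\tau'}(x-x')$. By Cauchy–Schwarz and Lemma 1(a), the two terms have norms at most $2n_x^2a\sqrt{n_x}\,\ell/\tau$ and $a\sqrt{n_x}\,\ell/\tau$. $\square$

In particular, (8) takes values in $\mathcal U$. The third lemma compares one step of (8) with one step of a competitor. The competitor may use full thrust, so we mix it with a small share of the input from Assumption 2. The margin gained in this way absorbs the drift of the free motion.

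**Lemma 3.** Let $u$ be given by (8) at the state $x$, with either value of $\iota$. Let $u^s=(1-s)u^*+su^\circ$, where $s\in[\eta/2,1]$, $u^*\in\mathcal U$ and $u^\circ\in(1-\delta)\mathcal U$. Let $\|e-x\|\le R$. Suppose either that $\tau=\tau(e)$, or that $\tau=\tau_0$ and $x\in\mathcal A$. Then

$$\beta_\tau^{-1}\|Ae+B(u-u^s)\|_\tau^2\le\|e\|_\tau^2+2\theta\Big[(1-s)\check c(u^*)+s+\frac\eta4-c(\kappa(x))\Big]. \tag{11}$$

*Proof.* Write $p=p(x)$, $\kappa=\kappa(x)$, $\tilde p=B_c^\top P_\tau e$ and $\nu=u-u^s$. We have $\|\tilde p-p\|\le\Lambda R/\tau_0$, by Lemma 2 in the first case and by Lemma 1(a) in the second. Moreover $\|p\|\le\bar\nu$, $\|\tilde p\|\le2\bar\nu$ and $\|\nu\|\le2\bar\nu$. By Lemma 1(b), the left side of (11) is at most

$$\|e\|_\tau^2+\|p\|^2+2p^\top\nu+\frac{7\bar\nu\Lambda R+32n_x\bar\nu^2}{\tau_0}. \tag{12}$$

The last term equals $\eta\theta/2$.

Let $m=\theta c(\kappa)+p^\top\kappa$. A concave function on a cube attains its minimum at a vertex, so $m$ is the minimum of the objective in (7) over all of $\mathcal U$. The affine function $\nu'\mapsto m-p^\top\nu'$ thus lies below $\theta c$, and hence below $\theta\check c$. This gives

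$$m\le\theta\check c(u^*)+p^\top u^*.$$

Testing (7) with $-\bar u\,\mathrm{sign}(p)$ gives

$$m\le\theta-\bar u\|p\|_1\le\theta+p^\top u^\circ-\delta\bar u\|p\|_1 .$$

Combine these two bounds with weights $1-s$ and $s$. Since $p^\top u\le p^\top\kappa$ by (8),

$$p^\top\nu\le\theta\big[(1-s)\check c(u^*)+s-c(\kappa)\big]-s\delta\bar u\|p\|_1 .$$

Finally, $\|p\|^2\le\eta\delta\bar u\|p\|_1\le2s\delta\bar u\|p\|_1$. Substitution in (12) proves (11). $\square$

### 4.2 Main result

**Theorem 1.** Let Assumptions 1 and 2 hold. Fix an actuation cost $c$, a radius $R\ge R_\circ$ and $\eta\in(0,\underline c]$, and choose the parameters (9). Let $N_0$ be large enough to satisfy (15) below, with $L=\lceil4/\eta\rceil N_0$. Then there is a constant $C$ such that the law with trims has the following properties, for every initial state and every disturbance.

**C1)** When $w=0$, the origin is globally asymptotically stable. In general, $\limsup\|x_k\|\le C\limsup\|w_k\|$.

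**C2)** The state belongs to $\mathcal A$ for all $k\ge k_0(x_0)$, where

$$k_0(x)=\big\lceil2(n_x^2+1)a\|x\|/\sqrt h\,\big\rceil+\lceil2\tau_0+2\rceil .$$

If $\|x_0\|\le R$, it belongs to $\mathcal A$ for all $k\ge0$.

**C3)** For all $0\le k_1<k_2$,

$$\sum_{k=k_1}^{k_2-1}c(u_k)\le J_R(k_1,k_2)+\eta\,(k_2-k_1)+k_0(x_{k_1})+19\tau_0+N_0 .$$

The memoryless law satisfies C2 and C3, with $N_0=0$.

*Proof.* We prove C2, C3 and C1, in that order.

*Step 1: Global convergence to $\mathcal A$.* This step holds for any sequence $\iota$. Take $(x^\circ,u^\circ)$ from Assumption 2 and put $e=x-x^\circ$. The disturbance cancels, so $e^+=Ae+B(u-u^\circ)$. Lemma 3 with $s=1$ and $\tau=\tau(e)$, together with $3\theta=h/8$, gives

$$\|e^+\|_\tau^2\le\beta_\tau\Big(\|e\|_\tau^2+\frac h8\Big)\le h\tau\,\frac{\tau+1/8}{\tau+1}\le h\tau\Big(1-\frac1{2\tau}\Big). \tag{13}$$

Let $\tau_-=\max\{\tau_0,\ \tau-1/(2n_x^2+2)\}$. Bernoulli's inequality gives $(\tau_-/\tau)^{n_x^2+1}\ge1-1/(2\tau)$. By Lemma 1(c) and (13), $\|e^+\|^2_{\tau_-}\le h\tau_-$. Hence $\tau(e^+)\le\tau_-$.

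Lemma 1(a) and (10) give $\tau(e_0)\le\tau_0+a\|x_0\|/\sqrt h$. Therefore $\tau(e_k)=\tau_0$ once $k$ reaches the first term of $k_0(x_0)$. From then on, $V=\|e\|^2_{\tau_0}$ starts at most at $h\tau_0$ and, by (13), obeys

$$V^+-h\tau_0/8\le\beta_{\tau_0}\,(V-h\tau_0/8).$$

Since $\beta_{\tau_0}^{2\tau_0+2}\le \exp(-2)<1/7$, we have $V_k\le h\tau_0/4$ for all $k\ge k_0(x_0)$. By (10), $\|x_k\|_{\tau_0}\le\frac34\sqrt{h\tau_0}$ at those times. If $\|x_0\|\le R$, then (10) gives $V_0\le h\tau_0/4$ at once. This proves C2.

*Step 2: Actuation cost.* Let $(x^*,u^*)$ be a competitor in (4). Put $s=\eta/2$ and $e=x-(1-s)x^*-sx^\circ$. On the window, $\|e-x\|\le R$ and $e^+=Ae+B(u-u^s)$.

By Step 1, started at time $k_1$, we have $x_k\in\mathcal A$ for $k\ge k'=k_1+k_0(x_{k_1})$. For $k'\le k<k_2$, Lemma 3 with $\tau=\tau_0$ gives

$$c(\kappa(x_k))\le\check c(u_k^*)+\frac{3\eta}4+\frac{\|e_k\|^2_{\tau_0}-\|e_{k+1}\|^2_{\tau_0}}{2\theta}.$$

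The last terms telescope to at most $(5/4)^2h\tau_0/(2\theta)\le19\tau_0$. Each step before $k'$ costs at most one. Finally, $u_k$ differs from $\kappa(x_k)$ only when $\iota_k=1$, which happens at most $\eta(k_2-k_1)/4+N_0$ times. Summing and taking the infimum over competitors proves C3.

*Step 3: Convergence to the origin.* We claim that, when $x\in\mathcal A$ and $\iota=1$,

$$\|Ax+Bu\|_{\tau_0}^2\le\beta_{\tau_0}\|x\|^2_{\tau_0}. \tag{14}$$

If $\kappa(x)=0$, then $u=-p(x)$ and Lemma 1(b) applies. Otherwise use Lemma 3 with $e=x$, $u^*=u^\circ=0$ and $s=\eta/2$, noting that $c(\kappa(x))\ge\eta$.

By (7), $\kappa(x)=0$ whenever $\bar u\|p(x)\|_1<\theta\underline c$. So there is $\varrho\in(0,1/2]$ such that $\kappa=0$ on $2\varrho\mathcal A$. We require, in the induced operator norm,

$$\beta_{\tau_0}^{N_0/2}\max_{0\le j\le L}\|A^j\|_{\tau_0}\le\varrho. \tag{15}$$

This holds for all large $N_0$, because $\|A^j\|$ grows at most polynomially.

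Consider a period starting at time $k$, during which the state is in $\mathcal A$ and $\|w\|\le\bar w$. Let $C'$ bound the accumulated effect of a unit disturbance bound over one period. By (14), $\|x\|_{\tau_0}\le\|x_k\|_{\tau_0}+C'\bar w$ during the first $N_0$ steps. Afterwards, as long as no impulse is applied, (14) and (15) give

$$\|x\|_{\tau_0}\le\varrho\|x_k\|_{\tau_0}+C'\bar w .$$

If $C'\bar w\le\varrho\sqrt{h\tau_0}$, these states lie in $2\varrho\mathcal A$. By induction, no impulse occurs in the rest of the period, and $\|x_{k+L}\|_{\tau_0}\le\frac12\|x_k\|_{\tau_0}+C'\bar w$.

For $w=0$, these estimates and C2 give stability and global convergence. They also give the asymptotic gain when $C'\limsup\|w_k\|<\varrho\sqrt{h\tau_0}$. For larger disturbances the gain follows from C2, after increasing $C$. $\square$

### 4.3 Discussion on Theorem 1

#### 4.3.1 Necessity of Assumption 2

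The hypothesis cannot be weakened, even for noncausal controllers with a much more modest goal.

**Proposition 1.** Under Assumption 1, Assumption 2 is equivalent to the following property. There is $r_0>0$ such that, for every $x_0$ and every disturbance, some input sequence in $\mathcal U$ gives $\|x_k\|<r_0$ for some $k\ge1$.

*Proof.* Assumption 2 implies the property by C2.

Conversely, assume the property. If a left eigenvector $f^*$ of $A$ satisfied $f^*B=0$, then $|f^*x_k|$ would be constant for $w=0$, contradicting the property for suitable large $x_0$. So $(A,B)$ is controllable.

Let $\mathcal B$ be the closed ball of radius $2r_0$. A finite input sequence that works for $(x_0,w)\in\mathcal B\times\Omega^{\mathbb N}$ also works on a neighborhood in the product topology. By compactness, $k$ can always be taken at most some fixed $\bar k$. Multiplying the inputs by $1-\delta$ changes $x_k$ by at most $r_0$, for a small $\delta>0$ depending on $\bar k$. Thus inputs in $(1-\delta)\mathcal U$ return $\mathcal B$ to itself within $\bar k$ steps. Concatenating such returns from $x^\circ_0=0$ gives a uniformly bounded solution. $\square$

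#### 4.3.2 Comparison with the LMI design

The proof of [1, Theorem 1] derives the following from its LMIs. There are a law $\kappa_0$ with values in $\mathcal U$, numbers $\mu\in(0,1)$ and $\varepsilon>1$, and a function $V_0$ such that, for all $w$,

$$V_0(x)\le1\ \Longrightarrow\ V_0(Ax+B\kappa_0(x)+B_ww)\le(1-\mu)V_0(x)+\frac{\mu}{\varepsilon\lambda}\|w\|^2. \tag{16}$$

Here $V_0$ is homogeneous of degree two and lies between two positive multiples of $\|x\|^2$. The attractor is $\mathcal A_\varepsilon=\{V_0\le1/\varepsilon\}$.

The next proof uses backward reachability [16] and a splitting of the state familiar from anti-windup design [17].

**Proposition 2.** Let Assumption 1 and (16) hold, with $\Omega=\Omega_\lambda$. Then Assumption 2 holds. Moreover, some memoryless law equal to $\kappa_0$ on $\mathcal A_\varepsilon$ brings every solution into $\mathcal A_\varepsilon$ in finite time and keeps it there.

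*Proof.* Convergence near the origin for $w=0$ excludes uncontrollable modes, as above. Apply (16) to $(\sqrt\varepsilon x,\sqrt\varepsilon w)$. It shows that the input $\tilde\kappa(x)=\kappa_0(\sqrt\varepsilon x)/\sqrt\varepsilon$ keeps $\mathcal A_\varepsilon$ invariant for all $w\in\Omega_\lambda$. This gives Assumption 2 with $\delta=1-\varepsilon^{-1/2}$.

Let $\mathcal N_j$ be the set of states that inputs in $\delta\mathcal U$ steer to $0$ in $j$ steps when $w=0$. For a controllable pair with spectrum in the closed unit disc, these sets cover the state space [18]. Let $j(x)$ be the least $j$ with $x\in\mathcal A_\varepsilon+\mathcal N_j$.

If $j(x)\ge1$, write $x=x'+x''$ accordingly, and apply $\tilde\kappa(x')$ plus the first steering input for $x''$. The sum lies in $\mathcal U$, and $j(x^+)\le j(x)-1$. If $j(x)=0$, apply $\kappa_0$, which keeps $\mathcal A_\varepsilon$ invariant by (16). $\square$

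## 5 Application to the HCW model

Put

$$\varphi=nT,\qquad\rho^*=\frac{T\sqrt\lambda}{\bar u},\qquad\gamma=\frac2{3\varphi},\qquad\zeta=\frac{e^{\mathrm i\varphi}-1}{\mathrm i\varphi}.$$

The normalized signals $\hat u=u/\bar u$ and $\hat w=Tw/\bar u$ satisfy $\|\hat u\|_\infty\le1$ and $\|\hat w\|\le\rho^*$. We use the standard modal coordinates

$$X=\frac{2v_x/n-r_y}{3T\bar u},\quad D=\frac{v_y+2nr_x}{\bar u},\quad\psi_1=\frac{3nr_x+2v_y+\mathrm iv_x}{\bar u},\quad\psi_2=\frac{v_z+\mathrm inr_z}{\bar u}.$$

Integrating (1) gives

$$\begin{aligned}
X^+&=X+D+\hat u_y+\hat w_y/2+\gamma(\hat u_x+\hat w_x),\\
D^+&=D+\hat u_y+\hat w_y,\\
\psi_1^+&=e^{\mathrm i\varphi}(\psi_1+2\hat u_y+\mathrm i\hat u_x)+\zeta(2\hat w_y+\mathrm i\hat w_x),\\
\psi_2^+&=e^{\mathrm i\varphi}(\psi_2+\hat u_z)+\zeta\hat w_z .
\end{aligned}\tag{17}$$

For $\varphi\notin\pi\mathbb Z$, define $\chi=\tan(\varphi/2)/(\varphi/2)$ if $2\pi/\varphi$ is an integer, that is, if $T$ divides the orbital period. Otherwise put $\chi=1$.

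The *firing rate* of a solution is the upper limit, as $N\to\infty$, of the proportion of firings among its first $N$ steps.

### 5.1 Solvability and firing rate

**Lemma 4.** Let $\varphi\notin\pi\mathbb Z$. There is an integer $J$ such that the convex hull of any $J$ consecutive powers of $e^{\mathrm i\varphi}$ contains a closed disc centered at $0$ of radius $\bar\zeta$. One can take $\bar\zeta>|\zeta|$ if $\chi=1$, and $\bar\zeta=|\zeta|/\chi$ otherwise.

*Proof.* Any two sets of $J$ consecutive powers differ by a rotation. If $\varphi/(2\pi)$ is irrational, the powers are dense in the circle, and $|\zeta|<1$ suffices.

Otherwise write $\varphi=2\pi m/q$ in lowest terms, so that $q\ge3$, and put $\alpha=\pi/q$. With $J=q$, the hull is a regular polygon of inradius $\cos\alpha$, while $|\zeta|=|\sin m\alpha|/(m\alpha)$.

- If $m=1$, then $|\zeta|/\chi=\cos\alpha$.
- If $2\le m<q$, then $|\zeta|\le\sin(2\alpha)/(2\alpha)<\cos\alpha$.
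- If $m>q$, then $|\zeta|<1/\pi<\cos\alpha$. $\square$

**Theorem 2.** Consider the HCW model with $\Omega=\Omega_\lambda$.

(i) If $\varphi\in\pi\mathbb Z$ or $\rho^*\ge1$, no control, causal or not, yields a bounded global attractor. For any $T$, every bounded solution with $w\equiv(0,\sqrt\lambda,0)$ has firing rate at least $\rho^*$.

(ii) If $\varphi\notin\pi\mathbb Z$ and $\chi\rho^*<1$, Assumption 2 holds with $\delta=1-\chi\rho^*$ and a radius $R_\circ$ such that, for every $R\ge R_\circ$,

$$J_R(k_1,k_2)\le\frac{\chi T}{\bar u}\sum_{k=k_1}^{k_2-1}\|w_k\|. \tag{18}$$

In particular, with the firing count as cost, the laws of Theorem 1 have firing rate at most $\chi\rho^*+\eta$.

*Proof.* (i) If $\varphi\in\pi\mathbb Z$ and $w=0$, then $r_z^+=\pm r_z$ whatever the input. Under the constant disturbance, (17) gives $D_N\ge D_0+\rho^*N-F_N$, where $F_N\le N$ counts the firings before time $N$. The remaining claims follow.

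(ii) By Lemma 4, each of $\pm\zeta/\chi$ is a convex combination of the numbers $e^{\mathrm ij\varphi}$ with $1\le j\le J$, and also of those with $-J<j\le0$. Mixing the two representations gives probability weights $g^\pm$ with

$$\sum_jjg_j^\pm=\tfrac12,\qquad\sum_jg_j^\pm e^{\mathrm ij\varphi}=\pm\zeta/\chi .$$

Then $g=\frac{\chi+1}2g^+-\frac{\chi-1}2g^-$ satisfies

$$\sum_j g_j=1,\qquad\sum_j jg_j=\tfrac12,\qquad\sum_j g_je^{\mathrm ij\varphi}=\zeta,\qquad\sum_j|g_j|\le\chi .$$

The entire functions $\sum_jg_je^{-jTs}$ and $T^{-1}\int_0^Te^{-ts}dt$ therefore agree at $s=\pm\mathrm in$, and to first order at $s=0$. Since $A_c^2(A_c^2+n^2I)=0$, it follows that

$$T\sum_jg_jA^{-j}=\Xi. \tag{19}$$

Answer a single disturbance sample $w_l$ with the inputs $u_{l+j}=-Tg_jw_l$, starting from rest at time $l-J$. For $k>l+J$, the state is $A^{k-l}(\Xi-T\sum_jg_jA^{-j})B_cw_l$, which is zero by (19). Superposing these responses of finite duration gives a uniformly bounded solution with $\|u_k^\circ\|\le\chi T\sqrt\lambda$. Superposing only those with $k_1\le l<k_2$, and using (3), gives (18).

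Finally, $s\mapsto e^{sT}$ is injective on $\{0,\pm\mathrm in\}$ and has nonzero derivative. Hence $A_c$ is a polynomial in $A$. Since $[B_c,\ A_cB_c]$ is invertible, $(A,B_c)$ and $(A,B)$ are controllable. $\square$

**Remark 2.** The condition $\chi\rho^*<1$ is also necessary when $q=2\pi/\varphi\ge4$ is an even integer. With $w_z=\sqrt\lambda\,\mathrm{sign}(\sin nt)$, the quantity $v_z\sin nt-nr_z\cos nt$ increases over each orbit by at least

$$4\sqrt\lambda/n-2\bar u\cot(\pi/q)=2\bar u\cot(\pi/q)\,(\chi\rho^*-1).$$

Solvability is therefore left undecided only for odd integers $q\ge3$ with $1/\chi\le\rho^*<1$.

### 5.2 Tradeoff between firing rate and attractor size

For the HCW model $\|W_\tau\|=O(\tau^3)$, so the ellipsoid $\mathcal A$ has radius $O(\eta^{-5})$ for fixed $R$. If only the worst-case rate matters, a second law does much better.

A causal law is a deterministic map from $(x_0,\dots,x_k)$ to $u_k$. Let $\rho(\Delta)$ be the infimum of the numbers $\rho$ for which some causal law guarantees, for all initial states and disturbances, $\limsup\|x_k\|\le\Delta$ and a firing rate at most $\rho$.

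The next lemma cancels one block of past disturbances. Its last step is the standard rounding argument at a vertex of a polytope.

**Lemma 5.** Let $\varphi\notin\pi\mathbb Z$, $\chi=1$, $\rho^*<1$ and $M>0$. The following holds for every large enough integer $H$ and every $\bar D\in\mathbb R$. Suppose that

$$(D-\bar D,\psi)=(d,\phi)+q_w,\qquad |d|\le M,\quad\|\phi\|\le M,$$

where $q_w$ is the response of $(D,\psi)$, from rest and without input, to $H$ given samples in $\Omega_\lambda$. Then some $H$ inputs in $\mathcal U$, with $F$ firings, lead the undisturbed system to $(D-\bar D,\psi)=(d',\phi')$, where

$$F+|d'|\le\rho^*H+|d|,\qquad|d'|\le6,\qquad\|\phi'\|\le18. \tag{20}$$

*Proof.* Number the samples $\hat w_0,\dots,\hat w_{H-1}$. Lemma 4 gives nonnegative weights $g_l,g_l'$, for $0\le l<J$, with $\sum_l g_l=1$, $\sum_l g'_l=|\zeta|/\bar\zeta<1$, and

$$\sum_lg_le^{-\mathrm il\varphi}=\sum_lg'_le^{-\mathrm il\varphi}=\zeta e^{\mathrm i(H-1)\varphi}.$$

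With indices taken modulo $H$, define normalized inputs for $0\le j<H$ by

$$\nu_{y,j}=-\frac dH-\sum_lg_l\hat w_{y,j-l},\qquad(\nu_{x,j},\nu_{z,j})=-\sum_lg_l'\,(\hat w_{x,j-l},\hat w_{z,j-l}).$$

They bring $D-\bar D$ exactly to zero. By (17), they also cancel the contribution to $\psi$ of every sample except possibly the last $J$. The final value of $\psi$ is thus bounded independently of $H$.

Since $\varphi\notin\pi\mathbb Z$, two consecutive powers of $e^{\mathrm i\varphi}$ form a real basis of $\mathbb C$. We can therefore cancel this final value by changing $\nu_x$ and $\nu_z$, sharing the correction among $\lfloor H/2\rfloor$ pairs of steps. Each change is $O(1/H)$, which for large $H$ fits in the margin $(1-|\zeta|/\bar\zeta)\rho^*$. We obtain inputs that steer $(D-\bar D,\psi)$ to zero and satisfy

$$\|\nu_j\|_\infty\le t:=\rho^*+|d|/H\le1 .$$

Consider the vectors $s\in[0,1]^H$ with $\sum_js_j=tH$ for which the inputs $s_j\nu_j/t$ also steer $(D-\bar D,\psi)$ to zero. They form a polytope that contains $(t,\dots,t)$ and is cut out of the cube by six real equations. It has a vertex with at most six entries in $(0,1)$. Let $f\le6$ be the sum of those entries.

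Apply $\hat u_j=\nu_j/t$ where $s_j=1$, and zero elsewhere. Then $F\le tH-f$. The omitted inputs leave $|d'|\le f$ and $\|\phi'\|\le3f$, which proves (20). $\square$

**Theorem 3.** Let $\varphi\notin\pi\mathbb Z$, $\chi=1$ and $\rho^*<1$. There is $c_2>0$ such that, for all large $\Delta$,

$$\rho^*\le\rho(\Delta)\le\rho^*+c_2/\Delta .$$

If also $\sqrt\lambda<\frac34n\bar u$, there is $c_1>0$ such that $\rho(\Delta)\ge\rho^*+c_1/\Delta$ for all large $\Delta$. The constants depend on $n,T,\bar u,\lambda$.

*Proof.* Theorem 2(i) gives $\rho(\Delta)\ge\rho^*$.

*Step 1: Upper bound.* Run the memoryless law of Theorem 1, with the firing count, $\eta=1$ and $R=R_\circ$, until the state enters $\mathcal A$. Choose $M\ge18$ such that $|X|,|D|,\|\psi\|\le M-1$ on $\mathcal A$, and fix $H$ as in Lemma 5. Put

$$C_1=H(M+3H+2+2\gamma),\qquad 0<\epsilon\le H/(2C_1).$$

From then on, work in blocks of $H$ steps. Let $X_i$ be the value of $X$ at the start of block $i$, and set $\bar D_i=-\epsilon X_i/H$. Apply the inputs of Lemma 5, taking $q_w$ from the disturbances of the preceding block. The controller recovers these from (17), since $\zeta\ne0$. In the first block take $q_w=0$. By linearity, the data of successive blocks satisfy

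$$d_{i+1}=d_i'+\bar D_i-\bar D_{i+1},\qquad\phi_{i+1}=\phi_i' .$$

We show by induction that $|d_i|\le M$, $\|\phi_i\|\le M$ and $|X_i|\le C_1/\epsilon$. This holds for $i=0$. If it holds for $i$, then $|D-\bar D_i|\le M+3H$ throughout block $i$. By (17),

$$|X_{i+1}-(1-\epsilon)X_i|\le C_1 .$$

Hence $|X_{i+1}|\le C_1/\epsilon$ and $|\bar D_{i+1}-\bar D_i|\le2\epsilon C_1/H\le1$. Together with (20), this closes the induction.

The number $F_i$ of firings in block $i$ satisfies

$$F_i+|d_{i+1}|\le\rho^*H+|d_i|+2\epsilon C_1/H .$$

The firing rate is therefore at most $\rho^*+2\epsilon C_1/H^2$. The bounds above also give $\|x_k\|\le C_2/\epsilon$ in all blocks, with $C_2$ independent of $\epsilon$. Take $\epsilon=C_2/\Delta$.

*Step 2: Lower bound.* Put

$$b=\frac14-\frac{\gamma\rho^*}2=\frac14-\frac{\sqrt\lambda}{3n\bar u}>0 .$$

Fix a causal law with ultimate bound $\Delta$. Along every solution, eventually $|X_k|\le\bar X$, where $\bar X$ is a fixed multiple of $\Delta$.

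Let $E_k=D_k+\hat u_{y,k}$. Choose $\hat w_k=(0,\varsigma_k\rho^*,0)$, where $\varsigma_{-1}=1$ and

$$\varsigma_k=-\varsigma_{k-1}\ \text{ if }\ \varsigma_{k-1}E_k\le-b,\qquad\varsigma_k=\varsigma_{k-1}\ \text{ otherwise}.$$

By causality, this defines a disturbance sequence. Call a maximal interval of constant sign a *phase*. For $k\ge1$, the sign can change only at a firing.

Consider a finite phase $[k_1,k_2)$, late enough for $|X|\le\bar X$ to hold, with length $N$ and $F$ firings. By symmetry, let its sign be positive. Then $E_{k_1}\ge b$, $E_{k_2}\le-b$, and $E_k>-b$ within the phase. Both endpoints are firings, so $(k_1,k_2]$ also contains $F$ firings. Thus $E_{k_2}\ge E_{k_1}+\rho^*N-F$, and the excess $G=F-\rho^*N$ satisfies

$$G\ge2b. \tag{21}$$

The firings divide the phase into $F$ intervals. By (17), an interval of length $\ell$ increases $X$ by at least

$$-b\ell+\frac{\rho^*\ell^2}2-\gamma\ \ge\ (1-b)\ell-\frac1{2\rho^*}-\gamma\ =\ (1-b)\ell-\frac{1-2b}{\rho^*}.$$

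Summing over the intervals gives

$$2\bar X\ge bN-(1-2b)G/\rho^*. \tag{22}$$

By (21), $2\bar X\le\bar XG/b$. Hence

$$\frac GN\ge\frac{b^2}{\bar X+b/\rho^*}. \tag{23}$$

If there are infinitely many phases, the firing rate exceeds $\rho^*$ by at least the right side of (23). Otherwise, apply the derivation of (22) to longer and longer segments of the last phase. The numbers of intervals and of firings differ by at most one, so the excess rate is at least $b\rho^*$, which is larger still. $\square$

Thus, when $\sqrt\lambda<\frac34n\bar u$, no causal law with a bounded attractor attains the rate $\rho^*$. By (18), the term in $\eta$ cannot in general be removed from C3. In this regime, any causal law satisfying C3 for the firing count needs an attractor of radius at least of order $1/\eta$.

### 5.3 Numerical values

The example of [1] has $n\approx0.0011$ rad/s, $T=10$ s, $\bar u=0.2$ m/s and $\lambda=10^{-7}$. Here $\chi=1$, so a bounded global attractor is achievable exactly when $\lambda<4\times10^{-4}$. For the stated $\lambda$, the infimum of the guaranteed firing rates is $\rho^*\approx1.58\%$.

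The linear simulations in [1] fire at 58–63% of the samples. These figures are not directly comparable with $\rho^*$, because they include the transient and hold the chaser much closer to the target. The example also has $\sqrt\lambda>\frac34n\bar u$, so the lower bound $c_1/\Delta$ is not asserted for it.

## 6 Conclusions

Whenever a bounded global attractor is achievable for a saturated plant with eigenvalues on the unit circle, an explicit threshold law achieves one. Its long-run firing or fuel cost is within any prescribed margin of that of the best noncausal control confined to a prescribed ball. For the HCW model, away from the exceptional sampling periods, the number $T\sqrt\lambda/\bar u$ decides solvability and equals the infimum of the guaranteed firing rates. When $\sqrt\lambda<\frac34n\bar u$, a large ultimate bound $\Delta$ costs an additional rate of exact order $1/\Delta$.

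The constants are conservative, and the laws have not been simulated. An implementation would need sharper tuning to keep the attractor within the range of validity of the linearization. It remains open whether the rate $\rho^*$ is attained for stronger disturbances, and whether the full guarantee C3 is possible with an attractor of radius $O(1/\eta)$.
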